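# The Cost of Concave Learners for Rankboost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank combiner is consistent in preference and confidence when it is monotone and concave. Rankboost produces such a combiner if it adds monotone concave weak learners with positive weights. We determine how well this method can work with the best possible learner. Suppose that a consistent function of $n\ge3$ ranks orders the training pairs with margin $\varepsilon$. For every finite-dimensional class of concave learners, the edge that can be guaranteed is at most $\varepsilon^{(n-2-o(1))/(2\varepsilon)}$. A capped Borda count with $n$ parameters attains this bound, including the constant in the exponent. With the best learner, rankboost therefore needs $\varepsilon^{-(n-2+o(1))/\varepsilon}$ rounds in the worst case to halve its exponential loss. For all $n\ge2$ we also show that a polynomial edge requires learners of dimension $\varepsilon^{-n/2}$, up to logarithmic factors. At that dimension a single learner can already order all the pairs.

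**Keywords:** rankboost, ranking, concavity, weak learning, lower bounds

## 1. Consistent Rank Combination

Many learning systems must merge the opinions of several rankers. A meta-search engine receives a ranked list of documents from each of its sources, and a face recognition system may receive a ranked gallery from each of several recognizers. With $n$ rankers, an instance is described by a vector of $n$ ranks, and the combiner is a function of that vector.

Melnik et al. (2007) proposed that the combiner should be *consistent in preference and confidence*. They proved that the three-point form of this principle is equivalent to monotonicity and concavity. Both properties survive addition with positive weights, so they enforced the principle by running rankboost with a monotone concave weak learner.

This guarantees that the output is consistent, but it does not say which consistent rankings can be reached. If some consistent function ranks the data well, is there a simple concave learner with which rankboost will do so too, and how many rounds will it take? We show that such a learner exists, but that for three or more rankers the number of rounds is superexponential in the inverse margin, whichever learner is used.

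## 2. Rankboost and Its Edge

We divide ranks by the length of the list, so a rank vector is a point $y\in[0,1]^n$, and smaller values are better. A *concave learner* is a nondecreasing concave function $h:[0,1]^n\to[0,1]$. Let $\mathcal G$ be the set of concave learners $G$ that also satisfy
$$|G(y)-G(y')|\le\|y-y'\|_\infty .$$
The Borda count (the mean rank) and the highest rank rule (the minimum rank) belong to $\mathcal G$.

A training problem is a finitely supported probability distribution $D$ on pairs $(y',y'')$ in which $y''$ should be ranked better than $y'$. The utility of a learner is
$$r_D(h)=\sum D(y',y'')\,\big(h(y')-h(y'')\big).$$
Rankboost with positive weights starts from $D_1=D$. In round $t$ it selects $h_t$ with $r_t=r_{D_t}(h_t)>0$, and it stops if there is none. It sets $w_t=\frac12\log\frac{1+r_t}{1-r_t}$, multiplies the weight of each pair by $\exp(-w_t(h_t(y')-h_t(y'')))$, and renormalizes. The output is $H_T=\sum_{t\le T}w_th_t$.

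The ranking loss is the $D$-weight of the pairs with $H_T(y')\le H_T(y'')$. It is at most the exponential loss, and Freund et al. (2003) show that
$$E(H_T)=\sum D(y',y'')\,e^{-(H_T(y')-H_T(y''))}\le\prod_{t\le T}\sqrt{1-r_t^2}.\tag{1}$$

**Definition 1. Edge:** *The problem $D$ is $\varepsilon$-consistent if some $G\in\mathcal G$ has $G(y')-G(y'')\ge\varepsilon$ on the support of $D$. The edge of a class $\mathcal H$ of learners is*
$$\rho(\mathcal H,\varepsilon)=\inf_{D\ \varepsilon\text{-consistent}}\ \sup_{h\in\mathcal H}r_D(h).$$

Reweighting preserves $\varepsilon$-consistency, so the edge bounds from below the best utility in every round. The uniform distribution on the pairs $((j+1)\varepsilon\mathbf 1,j\varepsilon\mathbf 1)$ shows that $\rho\le2\varepsilon$.

**Definition 2. Dimension:** *The dimension $d(\mathcal H)$ is the pseudo-dimension of $\{wh+b:h\in\mathcal H,\ w\ge0,\ b\in\mathbb R\}$, that is, the VC dimension of the sets $\{(y,c):wh(y)+b>c\}$.*

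The dimension is at least 1. It is finite for every class computed from finitely many real parameters by a bounded number of arithmetic operations and comparisons. We use it through Sauer's (1972) lemma: on any $k$ pairs $(y_i,c_i)$, the tests $wh(y_i)+b>c_i$ produce at most $(k+1)^{d(\mathcal H)}$ patterns. The same holds with $<$, by perturbing $b$.

## 3. Concavity, the Weak Learner and the Edge

For $n=1$ the single learner $h(y)=y$ has edge $\varepsilon$. Without a shape constraint on the learners, a polynomial edge is available for every fixed $n$. Divide the cube into $\lceil4/\varepsilon\rceil^n$ equal boxes. Each $G\in\mathcal G$ is within $\varepsilon/4$ of a combination of their indicators with coefficients in $[0,1]$, so indicators of boxes have edge at least $(\varepsilon/2)\lceil4/\varepsilon\rceil^{-n}$. Concave learners behave very differently.

### 3.1 An Example with Four Instances

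The MWGR learner of Melnik et al. (2007) is $h(y)=\min\{\gamma_1y_1,\dots,\gamma_ny_n,1\}$. Suppose that two rankers assign ranks $(R_1,R_2)$ out of four, with any other ranks held fixed. The function $\frac1{20}\min\{3R_1+2R_2,\ R_2+7\}$ belongs to $\mathcal G$. It prefers $(1,2)$ to $(2,1)$ and $(2,3)$ to $(1,4)$, each with margin $1/20$.

Every MWGR learner is supermodular and concave, so
$$h(2,1)-h(1,1)\le h(2,3)-h(1,3),\qquad h(1,4)-h(1,3)\le h(1,2)-h(1,1).$$
Adding gives $h(2,1)+h(1,4)\le h(1,2)+h(2,3)$. No positive combination of MWGR learners orders both pairs correctly, and with equal weights on the two pairs rankboost stops at once. That supermodularity and concavity together restrict preferences is known in demand theory (Quah, 2007; Chambers and Echenique, 2009).

### 3.2 Main Results

Our first theorem limits every possible replacement for MWGR. Throughout, $c$ and $C$ are positive constants that depend only on $n$ and, where it appears, $\eta$. The threshold for "small $\varepsilon$" has the same dependence.

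**Theorem 1:** *Let $n\ge3$ and $0<\eta\le1/100$. For all small $\varepsilon$, every class $\mathcal H$ of concave learners of dimension $d$ satisfies*
$$\rho(\mathcal H,\varepsilon)\le\Big(C\,d\,\varepsilon^{(n-2)/2}\log\tfrac1\varepsilon\Big)^{(1-6\eta)/\varepsilon}.\tag{2}$$

The exponent is attained by the class of *capped Borda counts*,
$$\mathcal B=\big\{\min\{\gamma_1y_1+\dots+\gamma_ny_n,\ 1\}:\gamma\ge0\big\}.$$

**Theorem 2:** *Let $n\ge2$ and $\eta>0$. For all small $\varepsilon$,*
$$\rho(\mathcal B,\varepsilon)\ge\varepsilon^{((n-2)/2+\eta)/\varepsilon}.$$

The class $\mathcal B$ has finite dimension, so
$$\log\frac1{\rho(\mathcal B,\varepsilon)}=\Big(\frac{n-2}2+o(1)\Big)\frac1\varepsilon\log\frac1\varepsilon .$$
No class of concave learners of dimension $\varepsilon^{-o(1)}$ improves the constant. The third theorem says how large the dimension must be to restore a polynomial edge.

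**Theorem 3:** *Let $n\ge2$ and $0<\varepsilon\le1/4$. Every class of concave learners of dimension $d$ and edge $\rho=\rho(\mathcal H,\varepsilon)>0$ satisfies*
$$d\,\log^{3n}(1/\rho)\ge c\,\varepsilon^{-n/2}.$$
*Conversely, there is a class of dimension at most $C\varepsilon^{-n/2}$ in which, for every $\varepsilon$-consistent problem, a single learner orders all pairs with margin $\varepsilon/2$.*

### 3.3 Earlier Work

In two or more variables the extremal convex functions are dense (Johansen, 1974; Bronshtein, 1978), so small families cannot generate all convex functions by positive sums. Shephard (1964) proved related results for Minkowski sums. Valerdi (2024) and Bakaev et al. (2025a,b) use indecomposability to bound the depth of convex networks.

These results concern the values of a function. A ranking is unchanged by an increasing transformation of the values, and Theorem 2 shows that this freedom removes the qualitative obstruction. Theorems 1 and 3 measure the cost of using it. The expressive power of simple base classes at a given edge has been studied for classification by Alon et al. (2021) and da Cunha et al. (2026). We know of no earlier bounds on the edge of concave learners for consistent rankings.

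Several ingredients are borrowed. Random choices of caps come from the entropy bounds of Dudley (1974) and Bronshtein (1976). Forcing weights to grow level by level resembles Beigel's (1994) bound for decision lists. Replacing a maximum by a sum of exponentials is standard (see Calafiore et al., 2020). Lemma 3 uses Alexandrov's argument on gradient images (see Gutiérrez, 2001).

### 3.4 From Ranks to Scores

The proofs are easier to write in terms of scores. Put $x=\mathbf 1-y$ and replace $h$ by $x\mapsto h(\mathbf 1)-h(\mathbf 1-x)$. From now on a learner is a nondecreasing *convex* function from $[0,1]^n$ to $[0,1]$ with $h(0)=0$, and larger values are better. Members of $\mathcal G$ become *targets*, which are learners that are 1-Lipschitz for $\|\cdot\|_\infty$. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors, and $u_+=\max\{u,0\}$.

Let $q=2\lceil\varepsilon^{-2}\rceil$, $Q=[0,1-1/q]^n$ and $\varepsilon_1=\varepsilon+\varepsilon^2$. The points of $Q\cap q^{-1}\mathbb Z^n$ correspond to integer ranks out of $q$. For a target $g$, let $\Pi(g)$ be the set of pairs $(x',x'')$ of such points with $g(x'')-g(x')\ge\varepsilon$. We say that $H$ *follows $g$ with margin $\theta$* if
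$$x',x''\in Q,\quad g(x'')-g(x')\ge\varepsilon_1\quad\Longrightarrow\quad H(x'')-H(x')\ge\theta .$$

**Lemma 1:** *A nondecreasing $H$ with $H(x'')-H(x')\ge\theta$ on $\Pi(g)$ follows $g$ with margin $\theta$. If $\theta<\rho(\mathcal H,\varepsilon)$, some finite convex combination of members of $\mathcal H$ has this property.*

**Proof:** Round $x''$ down and $x'$ up to the grid. This lowers the difference in $g$ by at most $2/q\le\varepsilon^2$ and does not raise the difference in $H$. The second claim is the minimax theorem over distributions on the finite set $\Pi(g)$, as in Freund and Schapire (1996). ∎

## 4. A Limit on Every Concave Learner

We prove a statement about the range of values that any correct combination must have.

**Proposition 1:** *In the setting of Theorem 1, let $\Theta$ be the right side of Eq. 2. There is a target $g$ with $g(\mathbf e_1/2)\ge\varepsilon_1$ such that every positive combination $H$ of members of $\mathcal H$ that follows $g$ with margin $0$ satisfies $H(\mathbf e_1/2)\le\Theta H(\mathbf 1)$.*

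This implies Theorem 1. If $0<\theta<\rho$, Lemma 1 gives such an $H$ with $H(\mathbf e_1/2)\ge\theta$ and $H(\mathbf 1)\le1$.

The level surfaces of our target are polyhedral cones that touch a round cone along a random half of $N$ rays. A simple learner cannot be large on many touched rays while staying small on the untouched ones, so many learners are needed. By convexity all of them are also large at the apex, and the next level must outweigh their sum.

### 4.1 The Target

Let $\beta$ be the probability vector with $\beta_1=\eta/3$ and all other entries equal. Put
$$z(x)=\beta\cdot x,\qquad v(x)=x-z(x)\mathbf 1\in V=\{v:\beta\cdot v=0\}.$$
Fix $0<\omega\le\eta$ with $\omega|v(\mathbf e_j)|\le\eta\beta_j$ for every $j$. Set
$$R=\frac\eta4,\qquad\lambda=\frac\eta{16+\eta},\qquad\kappa=\frac{16\varepsilon_1}{\omega\lambda R}.$$
The unit sphere of $V$ has dimension $n-2$. It therefore contains $N=\lfloor c\varepsilon^{-(n-2)/2}\rfloor$ vectors $u_i$ with $u_i\cdot u_{i'}\le1-\kappa$ for $i\ne i'$. For a nonempty $S\subset\{1,\dots,N\}$, to be chosen below, define
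$$g_S(x)=(1-\eta)(z(x)-\eta)+\omega\max_{i\in S}u_i\cdot v(x),\qquad g(x)=\max\{g_S(x),\ 32\varepsilon_1x_1\}.$$
In each affine piece of $g_S$, the coefficient of $x_j$ lies in $[0,\beta_j]$. On the first axis $g_S\le\beta_1-(1-\eta)\eta<0$. Hence $g$ is a target, and
$$g(\xi\mathbf e_1)=32\varepsilon_1\xi\qquad(0\le\xi\le1).\tag{3}$$

For $v\in V$ let
$$P(t,v)=\Big(\eta+\frac{t-\omega|v|}{1-\eta}\Big)\mathbf 1+v,\qquad\text{so that}\qquad g_S(P(t,v))=t-\omega|v|+\omega\max_{i\in S}u_i\cdot v .$$
If $|v|\le R$, each coordinate of $P(t,v)$ is within $\eta/2$ of $\eta+t/(1-\eta)$. For $0\le t\le1-3\eta$ the point thus lies in $Q$, and its coordinates are at most $2\eta+2t$.

We use the levels
$$t_j=\big(17+j(1+\eta)\big)\varepsilon_1,\qquad0\le j\le J=\lceil(1-6\eta)/\varepsilon\rceil ,$$
which are at most $1-4\eta$ for small $\varepsilon$. At the level $t=t_j$ consider the points
$$a=P(t+\eta\varepsilon_1,0),\qquad p_i=P(t,\lambda Ru_i),\qquad b_i=P(t-16\varepsilon_1,Ru_i).$$
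They do not depend on $S$, and $p_i=(1-\lambda)a+\lambda b_i$.

At all these points $32\varepsilon_1x_1\le t-16\varepsilon_1$. This is clear when $t\ge48\varepsilon_1$, and otherwise it follows from $x_1\le2\eta+98\varepsilon_1\le1/32$. Therefore
$$\begin{aligned}g(a)&=t+\eta\varepsilon_1,&g(p_i)&=t&&(i\in S),\\ g(b_i)&\le t-16\varepsilon_1,\qquad&g(p_i)&\le t-16\varepsilon_1&&(i\notin S).\end{aligned}\tag{4}$$

### 4.2 An Inequality for All Learners

Let $\mathcal A$ be the family of sets $\{i:h(p_i)>u\}$, over all $h\in\mathcal H$, all real $u$ and all levels $t_j$. By Sauer's lemma, $|\mathcal A|\le(J+1)(N+1)^d$. Put
$$\Lambda=2\log_2(4|\mathcal A|)\le Cd\log(1/\varepsilon).$$
For a uniformly random $S$ and a fixed $A\in\mathcal A$,
$$\mathbb E\,2^{(|A\cap S|-3|A\setminus S|)/2}=\Big(\frac{2^{1/2}+2^{-3/2}}2\Big)^{|A|}\le1 .$$
By Markov's inequality and a union bound, with probability at least $3/4$ we have
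$$|A\cap S|\le3|A\setminus S|+\Lambda\qquad\text{for all }A\in\mathcal A.\tag{5}$$
Also $|S|\ge N/2$ with probability at least $1/2$. Fix an $S$ with both properties.

A learner is convex and nonnegative, so $h(p_i)\le h(a)+h(b_i)$. It follows that
$$h(p_i)\le\min\{h(p_i),h(a)\}+h(b_i).$$
Sum this over $i\in S$. To bound the sum of the minima, apply Eq. 5 to $\{i:h(p_i)>u\}$ and integrate over $0<u<h(a)$. The result is
$$\sum_{i\in S}h(p_i)\le\Lambda h(a)+3\sum_{i\notin S}h(p_i)+\sum_{i\in S}h(b_i).\tag{6}$$
This inequality is linear in $h$, so it holds for every positive combination of learners.

### 4.3 Growth from Level to Level

**Proof of Proposition 1:** Put $B=N/(4\Lambda)$, and choose $C$ so that the base in Eq. 2 is at least $8/B$. If $B<8$, then $\Theta\ge1$ and there is nothing to prove. Assume $B\ge8$.

Let $H$ follow $g$ with margin $0$, and define
$$\varphi(t)=\sup\{H(x):x\in Q,\ g(x)\le t\},\qquad\varphi_j=\varphi(t_j-\varepsilon_1).$$
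Then $\varphi(g(x)-\varepsilon_1)\le H(x)\le\varphi(g(x))$ for $x\in Q$, where the first inequality is used only when $g(x)\ge\varepsilon_1$. Apply Eq. 6 to $H$, use Eq. 4 and divide by $|S|\ge N/2$. Since $t_j+\eta\varepsilon_1=t_{j+1}-\varepsilon_1$, for $j<J$ we obtain
$$\varphi_j\le\frac{\varphi_{j+1}}{2B}+4\varphi(t_j-16\varepsilon_1).\tag{7}$$

We show by induction that $\varphi_j\ge8\varphi(t_j-16\varepsilon_1)$. For $j=0$, Eq. 3, the convexity of $H$ and $H(0)=0$ give
$$\varphi_0=\varphi(16\varepsilon_1)\ge H(\mathbf e_1/2)\ge8H(\mathbf e_1/16)\ge8\varphi(\varepsilon_1).$$
If the claim holds for $j$, then Eq. 7 gives $\varphi_{j+1}\ge B\varphi_j$. This implies the claim for $j+1$, because $B\ge8$ and $t_{j+1}-16\varepsilon_1\le t_j-\varepsilon_1$. Consequently
$$H(\mathbf 1)\ge\varphi_J\ge B^J\varphi_0\ge B^JH(\mathbf e_1/2),$$
and $B^{-J}\le\Theta$. ∎

## 5. Capped Borda Counts

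In terms of scores, a capped Borda count is a hinge. Let $\ell$ be a nondecreasing affine function with $\ell(0)\le0<\ell(\mathbf 1)$. Then $\ell_+$ is $\ell(\mathbf 1)$ times the score form of the member of $\mathcal B$ with $\gamma=\nabla\ell/\ell(\mathbf 1)$.

We will describe each level surface of the target by hinges and give each level enough weight to dominate the earlier ones. The cost depends on how many hinges of one level can be active at the same point. The next lemma reduces this number to the size found in Section 4.

### 5.1 Thinning a Family of Affine Functions

We use the theorem of Bronshtein and Ivanov (1975): a compact convex subset of the unit ball of $\mathbb R^m$ contains a polytope with at most $C_m\tau^{-(m-1)/2}$ vertices that is within Hausdorff distance $\tau$ of it. For $m=1$ two endpoints suffice.

**Lemma 2:** *Let $0<\tau<1$ and $A=C\tau^{-(n-2)/2}$. Let $\mathcal L$ be a set of fewer than $2^k$ affine functions whose gradients are nonnegative and have a common coordinate sum, at most 1. There is a subset $\mathcal L'$ such that at every $x\in[0,1]^n$:*

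*(i) $\max_{\mathcal L'}\ell(x)\ge\max_{\mathcal L}\ell(x)-2k\tau$;*

*(ii) at most $2kA$ members of $\mathcal L'$ take their value in any given interval of length $\tau$.*

**Proof:** Call a subset of $\mathcal L$ a *bunch* if its values at some point $x_0$ of the cube lie in an interval of length $\tau$. The gradients of a bunch lie in a hyperplane. Apply the theorem just quoted to their convex hull, with $m=n-1$, and write each vertex as a convex combination of at most $n$ gradients. We get at most $A$ members of the bunch such that every gradient in the bunch is within $\tau/\sqrt n$ of the convex hull of their gradients. Since $\ell(x)=\ell(x_0)+\nabla\ell\cdot(x-x_0)$, thinning the bunch to these members lowers its maximum by at most $2\tau$ on the cube.

Start with $\mathcal L_0=\mathcal L$. From $\mathcal L_i$ remove disjoint bunches of more than $2A$ members until none is left, and call the remainder $\mathcal R_i$. Thin the removed bunches and let $\mathcal L_{i+1}$ be their union. Then $|\mathcal L_{i+1}|\le|\mathcal L_i|/2$, and the maximum of $\mathcal R_i\cup\mathcal L_{i+1}$ is at least that of $\mathcal L_i$ minus $2\tau$. So $\mathcal L_k$ is empty, and $\mathcal L'=\mathcal R_0\cup\dots\cup\mathcal R_{k-1}$ satisfies (i). It satisfies (ii) because no $\mathcal R_i$ contains a bunch of more than $2A$ members. ∎

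### 5.2 Weighting the Levels

**Proof of Theorem 2:** Let $g$ be a target. Put $L=\log(1/\varepsilon)$ and $\tau=\varepsilon/L^2$. Take a supporting affine function of $g$ at the center of each of $\lceil1/\tau\rceil^n$ equal subcubes. These functions have nonnegative gradients with coordinate sum at most 1, and their maximum lies between $g-\tau$ and $g$. Choose $k=O(L)$ so that there are fewer than $2^k$ of them, and put $\Delta=(4k+3)\tau$.

Fix a level $t\ge0$. Subtract $t$ from each function and discard those whose gradient has coordinate sum below $\tau$. Multiply each remaining function by a factor in $(\frac12,1]$ that makes this sum a power of 2. This gives $O(L)$ groups with a common sum. Thin each group by Lemma 2, and let $U_t$ be the sum of $\ell_+$ over the survivors.

Suppose that $g(x)\ge t+\Delta$. After the subtraction, some function is at least $(4k+2)\tau$ at $x$ and at most $0$ at the origin, so it is not discarded. After scaling it is at least $(2k+1)\tau$ at $x$. By (i),
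$$g(x)\ge t+\Delta\quad\Longrightarrow\quad U_t(x)\ge\tau.\tag{8}$$
Every survivor satisfies $\ell\le(g-t)_+$. By (ii), for each integer $j\ge0$,
$$g(x)\le t+j\tau\quad\Longrightarrow\quad U_t(x)\le CL^2Aj^2\tau.\tag{9}$$

Now set
$$M=\frac{n-2+\eta}2\cdot\frac L\varepsilon,\qquad H=\sum_{t\in\tau\mathbb Z\cap[0,1]}e^{Mt}U_t .$$
Here $M\tau$ has order $1/L$ and $M\Delta=O(1)$. Since $\sum_{j\ge1}j^2e^{-jM\tau}=O(L^3)$, Eq. 9 gives
$$H(x)\le CL^5A\,\tau e^{Mg(x)}.$$
When $g(x)\ge\Delta$, Eq. 8 at the largest level $t\le g(x)-\Delta$ gives $H(x)\ge c\tau e^{Mg(x)}$.

Suppose that $g(x'')-g(x')\ge\varepsilon$. For small $\varepsilon$ we have $g(x'')\ge\varepsilon\ge\Delta$, and
$$\frac{H(x')}{H(x'')}\le CL^5Ae^{-M\varepsilon}\le CL^{n+3}\varepsilon^{\eta/2}\le\frac12 .$$
Hence $H(x'')-H(x')\ge c\tau$. Each survivor has $\ell(\mathbf 1)\le1$, so $H$ is a positive combination of members of $\mathcal B$ with total weight at most $C\tau^{-n-1}e^M$. On any $D$ supported on such pairs, one of these members has utility at least $c\tau^{n+2}e^{-M}$. For small $\varepsilon$ this exceeds $\varepsilon^{((n-2)/2+\eta)/\varepsilon}$. ∎

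### 5.3 Learning

For fixed $n$ the best capped Borda count can be found exactly in polynomial time. The hyperplanes $\gamma\cdot y=1$, one for each training instance, cut the orthant $\gamma\ge0$ into cells. The utility is bounded and is affine in $\gamma$ on each cell, so it is maximized at a vertex. With $m$ instances there are $O(m^n)$ vertices to try.

## 6. The Dimension Needed for a Polynomial Edge

We now prove Theorem 3. A combination with a large margin must be close to an affine function of the target over some range of levels. We place many small pyramids at random positions in that range, and show that learners of small dimension cannot reproduce them.

### 6.1 A Test for Curvature in Two Directions

Let $a_1,a_2,a_3$ be unit vectors in the plane of the first two coordinates, with sum zero. For the triangle with center $p$ and vertices $p+sa_i$, define
$$\mu_p(h)=\tfrac13\sum_ih(p+sa_i)-h(p),$$
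$$\nu_p(h)=\sum_{i<j}\Big[h(p+sa_i)+h(p+sa_j)-2h\Big(p+s\,\frac{a_i+a_j}2\Big)\Big],$$
and $\xi_p=\mu_p-\nu_p$. These linear functionals use seven *test points*. For convex $h$ both $\mu_p(h)$ and $\nu_p(h)$ are nonnegative, so $\xi_p(h)_+\le\mu_p(h)$.

**Lemma 3:** *Consider disjoint triangles of this form in one plane. If $h$ is convex and $K$-Lipschitz on a box containing them, then $\sum_p\xi_p(h)_+^2\le s^2K^2$.*

**Proof:** Restrict $h$ to the plane and consider a triangle with $\xi_p>0$. Let $\ell$ be the affine function with $h-\ell=\mu_p$ at its vertices. Then $h-\ell=0$ at $p$. A convex function on a segment with both end values $\mu$ and midpoint value $u$ is at least $2u-\mu$ throughout. Therefore $h-\ell\ge\xi_p$ on the boundary of the triangle.

If $|\zeta-\nabla\ell|<\xi_p/s$, the convex function $h(x)-\zeta\cdot x$ is smaller at $p$ than anywhere on this boundary. It attains its minimum in the interior of the triangle and nowhere else. Thus the open discs with centers $\nabla\ell$ and radii $\xi_p/s$ lie in $\{|\zeta|\le K\}$, and the discs of different triangles are disjoint. Comparing areas proves the lemma. ∎

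### 6.2 The Target

Put $\theta=\rho/2\le\varepsilon$ and $M=\lceil200\log_2(10/\theta)\rceil$. Then $M\ge1000$ and $\log(1/\varepsilon)\le M\le C\log(1/\rho)$. It suffices to prove
$$\varepsilon^{-n/2}\le CdM^{3n}.\tag{10}$$
Let $\alpha\in(0,1)$ be a small constant depending on $n$, to be fixed in Section 6.4. The constants in Eqs. 12 and 13 will not depend on it. Set
$$\delta=\frac{\sqrt{M\varepsilon}}\alpha,\qquad s=\frac{\alpha\delta}M,\qquad k=\Big\lfloor\frac1{20nM\delta}\Big\rfloor,\qquad\text{so that}\quad\varepsilon=\alpha\delta s .$$
If $k<M/\alpha$, then $\varepsilon^{-1/2}\le40n\alpha^{-2}M^{5/2}$, and Eq. 10 holds because $d\ge1$. So assume $k\ge M/\alpha$. Then
$$\frac\delta k\le s\le\frac\delta8,\qquad\frac1{40nM}\le k\delta\le\frac1{20nM},\qquad\varepsilon_1\le\frac1M .$$

With $\omega=1/(100n)$, let
$$g_0(x)=\frac1{2n}\sum_jx_j+\frac\omega2|x|^2 .$$
Its partial derivatives on the cube lie in $[\frac1{2n},\frac1n]$.

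For each $z$ in $Z=[0.3,0.4]\cap(0.3+\frac{20}M\mathbb Z)$ we define a *block* of $k^n$ centers. The center $p$ with index $i\in\{0,\dots,k-1\}^n$ has $p_j=z+i_j\delta$ for $j\ge2$, and $p_1$ is determined by
$$g_0(p)=g_0(z\mathbf 1)+(i_1+i_2/k)\,\delta .$$
The derivative bounds give $|p_1-z|\le2nk\delta\le1/(10M)$. So the triangles of the block lie in $W_z=[z-1/M,z+1/M]^n$. Distinct centers are at least $\delta$ apart, and $z\mathbf 1$ is a center. Fixing $i_3,\dots,i_n$ splits a block into $k^{n-2}$ planar *slices*. Within a slice, the values $g_0(p)$ are at least $\delta/k$ apart.

Let $Y(x)=\max_i(-a_i\cdot x)$, so that $0\le Y(x)\le|x|$. For a set $S$ of centers define
$$f_p(x)=g_0(x)-\frac\omega2|x-p|^2+\frac{\omega\delta}4\,I[p\in S]\,Y(x-p),\qquad g=\max\Big\{\tfrac25x_1,\ \max_pf_p\Big\},$$
where $I$ is the indicator function. The first two terms of $f_p$ form the tangent plane of $g_0$ at $p$. Every affine piece of $f_p$ has coefficients in $[0,0.51/n]$, and $f_p(0)<0$. Hence $g$ is a target and equals $\frac25x_1$ on the first axis.

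Within distance $s$ of a center $p$ we have $g=f_p$. Indeed, $f_p\ge\frac1{2n}\sum_jx_j>\frac25x_1$ there, and for another center $p'$ at distance $u\ge\delta$ from $p$,
$$\frac{f_p-f_{p'}}\omega\ge\frac{u^2}2-us-\frac{\delta(u+s)}4>0 .$$
The function $Y(x-p)$ equals $s/2$ at the six outer test points. Therefore
$$g(p)=g_0(p),\qquad\xi_p(g)=\mu_p(g)=\frac{\omega\delta s}8\,I[p\in S].\tag{11}$$

### 6.3 An Inequality for All Learners

For the block at $z$, with sums taken over that block, define the linear functionals
$$F_z(h)=\sum_{p\in S}\xi_p(h)-\sum_{p\notin S}\mu_p(h),\qquad\Omega_z(h)=h\big((z+\tfrac2M)\mathbf 1\big)-h\big((z-\tfrac1M)\mathbf 1\big).$$

**Lemma 4:** *There is a set $S$ containing at least a quarter of each block such that, for all $z\in Z$ and $h\in\mathcal H$,*
$$F_z(h)\le C\big(sk^{n/2-1}M^{3/2}\sqrt d+\varepsilon k^n\big)\,\Omega_z(h).\tag{12}$$

**Proof:** If $\Omega_z(h)=0$, then $h$ is constant on $W_z$ and both sides vanish. Otherwise rescale $h$ and add a constant, so that $\Omega_z(h)=1$ and $0\le h\le1$ on $W_z$. For $x\in W_z$ we have $h(x+\mathbf 1/M)-h(x)\le1$. The subgradients there are thus nonnegative with coordinate sum at most $M$. Lemma 3, applied to each slice, gives
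$$\sum_p\xi_p(h)_+^2\le k^{n-2}s^2M^2 .$$

Compare the values of the normalized learners at the $7k^n$ test points with the multiples of $\varepsilon$ in $[0,1]$. Since $k\le1/\varepsilon$, Sauer's lemma shows that there are at most $e^{CdM}$ patterns. Choose one representative of each pattern.

Let $S$ be uniformly random. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every representative in every block satisfies
$$\sum_{p\in S}\xi_p(h)_+-\sum_{p\notin S}\xi_p(h)_+\le C\sqrt{dM}\;k^{n/2-1}sM .$$
Any other normalized learner is within $\varepsilon$ of its representative at the test points, so it satisfies this bound with $C\varepsilon k^n$ added. The left side is at least $F_z(h)$. Finally, the probability that $S$ contains less than a quarter of some block is at most $Me^{-k^n/8}<1/4$. ∎

### 6.4 Completing the Proof

**Proof of Theorem 3:** Take $S$ from Lemma 4. By Lemma 1, some convex combination $H$ of learners follows $g$ with margin $\theta$. By linearity $H$ satisfies Eq. 12.

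The function $\varphi(t)=H(\frac52t\,\mathbf e_1)$ is convex on $[0,0.4]$, with values in $[0,1]$ and $\varphi(0)=0$. Since $\varphi(0.1)\ge\theta$, its right derivative satisfies $\varphi'(0.1)\ge\theta$. Also $\varphi'(0.3)\le10$.

The intervals of radius $5/M$ about the values $g_0(z\mathbf 1)$, $z\in Z$, lie in $[0.1,0.3]$ and have disjoint interiors. There are at least $M/200\ge\log_2(10/\theta)$ of them. On one of them, therefore, $m\le\varphi'\le2m$ for some $m>0$. Fix the corresponding block.

For $\|x-z\mathbf 1\|_\infty\le2/M$, comparison with points on the first axis gives
$$\varphi(g(x)-\varepsilon_1)\le H(x)\le\varphi(g(x)+\varepsilon_1).$$
Hence $|H(x)-\varphi(g(x))|\le4m\varepsilon$ at these points, and $\Omega_z(H)\le14m/M$.

Write $t_p=g_0(p)$ and $V_p=\varphi'(t_p+s)-\varphi'(t_p-s)$. On $[t_p-s,t_p+s]$ the function $\varphi$ is within $sV_p$ of its tangent at $t_p$. At the test points of $p$, then, $H$ is within $sV_p+4m\varepsilon$ of $\varphi'(t_p)g$ plus a constant. By Eq. 11,
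$$F_z(H)\ge\frac\omega{32}m\delta sk^n-Cs\sum_pV_p-Cm\varepsilon k^n .$$
Within a slice, any real number lies in at most $2sk/\delta+1\le3sk/\delta$ of the intervals $[t_p-s,t_p+s]$. The total increase of $\varphi'$ over their union is at most $m$. So
$$\sum_pV_p\le\frac{3mk^{n-1}s}\delta=\frac{3\alpha mk^{n-1}}M\le120n\alpha\,m\delta k^n .$$
Combining these bounds with Eq. 12 and $\varepsilon=\alpha\delta s$ gives
$$\Big(\frac\omega{32}-C\alpha\Big)m\delta sk^n\le Cmsk^{n/2-1}\sqrt{dM}.\tag{13}$$
Fix $\alpha$ so that the bracket is at least $\omega/64$. Since $k\delta\ge1/(40nM)$, we get $k^n\le CdM^3$. Also $k\ge cM^{-3/2}\varepsilon^{-1/2}$. Therefore $\varepsilon^{-n/2}\le CdM^{3+3n/2}$, which implies Eq. 10 because $n\ge2$.

For the converse, Bronshtein (1976) shows that uniformly bounded, uniformly Lipschitz convex functions on the cube have covering numbers at most $\exp(C\varepsilon^{-n/2})$ in the uniform norm. Let $\mathcal H\subset\mathcal G$ be an $\varepsilon/4$-net of this size. The member nearest to $G$ has margin $\varepsilon/2$ wherever $G$ has margin $\varepsilon$. For a fixed $h$, the functions $wh+b$ produce at most $(d+1)^2$ patterns on $d$ pairs. The dimension thus satisfies $2^d\le(d+1)^2|\mathcal H|$, so $d\le C\varepsilon^{-n/2}$. ∎

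## 7. The Number of Rounds

The bounds on the edge translate into bounds on rankboost itself.

**Corollary 1:** *Fix $n\ge3$ and a class $\mathcal H$ of concave learners of finite dimension, and let $\varepsilon\to0$.*

*(a) If rankboost selects the best member of $\mathcal B$ in each round, then on every $\varepsilon$-consistent problem and for every integer $j\ge1$, its exponential and ranking losses are at most $2^{-j}$ after $j\,\varepsilon^{-(n-2+o(1))/\varepsilon}$ rounds.*

*(b) On some $\varepsilon$-consistent problem, the exponential loss stays above $1/2$ for $\varepsilon^{-(n-2-o(1))/\varepsilon}$ rounds, however the learners are selected from $\mathcal H$.*

*(c) Suppose that the first learner selected from $\mathcal H$ has at least half the best utility. On some $\varepsilon$-consistent problem with integer ranks out of $O(\varepsilon^{-2})$, the ranking loss stays above $c_{\mathcal H}\varepsilon^{4n}$ for $\varepsilon^{-(n-2-o(1))/(2\varepsilon)}$ rounds.*

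**Proof:** Part (a) follows from Eq. 1 and Theorem 2.

For (b), Theorem 1 gives a problem $D$ on which every utility is at most $\theta=\varepsilon^{(n-2-o(1))/(2\varepsilon)}\le1/3$. Let $\bar w$ be the mean of $w_1,\dots,w_T$. We have $\sqrt{1-r_t^2}=1/\cosh w_t$. Jensen's inequality, Eq. 1 and the convexity of $\log\cosh$ give
$$e^{-\theta T\bar w}\le E(H_T)\le(\cosh\bar w)^{-T}.$$
The function $w^{-1}\log\cosh w$ is increasing and is at least $w/3$ on $(0,1]$. Hence $\bar w\le3\theta$, and $E(H_T)\ge e^{-3\theta^2T}$.

For (c), take the target $g$ of Proposition 1 and let $\sigma=\sup_{h\in\mathcal H}h(\mathbf e_1/2)$. If $\sigma=0$, the single pair $(0,\mathbf e_1/2)$ is never ordered correctly. Otherwise give this pair weight $1-\sigma/10$ and spread the rest uniformly over $\Pi(g)$. The best utility is at least $0.8\sigma$. So $w_1\ge r_1\ge0.4\sigma$ and $h_1(\mathbf e_1/2)\ge0.3\sigma$. It follows that $H_T(\mathbf e_1/2)\ge\sigma^2/10$ for all $T\ge1$.

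By convexity and monotonicity, every learner is at most $1-1/q$ on $Q$. Thus $w_t\le\log(2q)$ and $H_T(\mathbf 1)\le T\log(2q)$. If $H_T$ orders all of $\Pi(g)$ correctly, Lemma 1 and Proposition 1 give
$$T\ge\frac{\sigma^2}{10\,\Theta\log(2q)}.$$
Until then the ranking loss is at least $\sigma q^{-2n}/10$. ∎

## 8. Discussion

Building a regularization principle into the weak learner is attractive because the output then satisfies the principle automatically. For consistency in preference and confidence, we have determined what this costs. MWGR cannot represent some consistent rankings of four instances. Capped Borda counts represent every $\varepsilon$-consistent ranking, and for three or more rankers their edge has the best exponent possible for a finite-dimensional class. That edge is still superexponentially small. It becomes polynomial only when the learners are nearly as complex as the consistent functions themselves.

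Theorem 3 also gives a quantitative counterpart of the results of Johansen and Bronshtein. Suppose that positive combinations from $\mathcal H$, plus constants, approximate every member of $\mathcal G$ uniformly within $\varepsilon/4$. Rescale the nonconstant learners to run from 0 to 1. The weights of an approximation then sum to at most 2, so the edge is at least $\varepsilon/4$. Hence $d(\mathcal H)\ge c\varepsilon^{-n/2}/\log^{3n}(1/\varepsilon)$. Unlimited positive summation saves at most logarithmic factors in dimension over using a single function.

These are worst-case results, and they do not conflict with the good performance reported for MWGR on particular data sets. The obstruction also belongs to the method and not to the principle. A consistent function that fits given pairs can be found by a linear program in its values and slopes at the training instances, in the manner of Afriat (1967).

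Two quantitative questions remain. For $n=2$, our bounds place the best edge of a fixed finite-dimensional class between $\varepsilon^{o(1)/\varepsilon}$ and $\exp(-c_{\mathcal H}\varepsilon^{-1/6})$. For dimensions $d=\varepsilon^{-a}$ with $0<a<n/2$, Theorems 1 and 3 rule out a polynomial edge, but we have not determined its exact order.
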